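# Sharp Limits on What the Case-Crossover Design Identifies Without a Rare Outcome Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahn, Hernán and Robins showed that the case-crossover estimator can be biased for a constant causal hazard ratio $\beta$ when the outcome is common at some level of its unmeasured causes. We determine how large this bias can be and how much of it another analysis of the cases' treatment windows could remove. We use their model, with follow-up of any finite length, and replace the rare outcome assumption by two conditions. Given baseline confounders, the distribution of treatment over a lookback window does not change with time. No one is at risk before case collection begins.

For $\beta>1$, the possible limits of the estimator are then exactly the numbers in $(1,\beta^2)$. With one control time and a limit $R>1$, the hazard ratios compatible with the full $2\times2$ table of cases form a half-line $[\beta_*,\infty)$. Its endpoint solves an explicit equation and satisfies $\sqrt R<\beta_*\le(R+1)/2$. Longer windows never bound a harmful effect from above, but they improve the lower bound when treatment is sparse. If either condition is dropped, a harmful treatment can give a limit of zero even though the probability of treatment is constant over time.

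## 1 Introduction

A case-crossover study (Maclure, 1991) compares each case's treatment at the time of an acute outcome with the same person's treatment at earlier times. In a well-known example, Mittleman et al. (1993) estimated that heavy exertion multiplies the immediate risk of myocardial infarction (MI) by 5.9.

Shahn, Hernán and Robins (2023), henceforth SHR, gave the design a counterfactual interpretation. They proved that the Mantel–Haenszel estimator converges to $\beta\tau$, where $\beta$ is a constant causal hazard ratio and $\tau$ is a bias factor. To obtain $\tau\approx1$, they needed the outcome to be rare given all common causes of outcomes at different times. A blood clot could violate this assumption. Their simulations produced bias in both directions, but they did not bound it or determine whether another estimator could avoid it.

Other authors have studied trends in treatment (Greenland, 1996) and dependence between treatments at different times (Vines and Farrington, 2001; Kubota et al., 2021). Hasegawa and Small (2017), following Rosenbaum (1987), bound the effect of unmeasured confounding on a case-crossover test in terms of a parameter chosen by the analyst. The mechanism behind SHR's bias is depletion of a frail subpopulation, which is familiar as "harvesting" in air pollution research (Zeger et al., 1999). Liu (2026) derives identified sets for individual hazards from population survival data. We know of no earlier sharp bound on SHR's bias factor, or identified set for their estimand.

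Here we provide both, assuming stable treatment patterns and no depletion before cases are collected. Section 2 describes the model, and Section 3 introduces a second trial estimand that controls the bias. Section 4 gives the exact range of the bias and describes the hazard ratios compatible with the case data. Section 5 revisits SHR's simulations, allows heterogeneous effects, and shows why the two added conditions are needed. Section 6 concludes. The practical message is that, under these conditions, a case-crossover ratio $R>1$ supports the claim $\beta>\sqrt R$, however strong the unmeasured causes of the outcome are. An upper bound requires further assumptions.

## 2 Data Generating Process

### 2.1 Notation

Subjects are independent and identically distributed, and are followed at times $k=0,\dots,T$. Let $V$ denote unmeasured baseline confounders. Let $A_k\in\{0,1\}$ and $U_k$ denote the treatment and the unmeasured causes of the outcome that a subject would have at time $k$ if still event-free. Overbars denote histories, and $K$ is the time of the first event.

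By a *process* we mean a distribution, with any finite $T$, in which $\bar A_T$ and $\bar U_T$ are independent given $V$ and

$$
P(K=k\mid V,\bar U_T,\bar A_T)=\lambda_k^{A_k}\prod_{j<k}(1-\lambda_j^{A_j}).\tag{1}
$$

The counterfactual hazards $\lambda_k^0,\lambda_k^1\in[0,1]$ are functions of $(V,\bar U_k)$. This is the factorization of SHR's causal graph. It expresses a transient effect and the absence of post-baseline confounding.

### 2.2 The Case-Crossover Design

Fix a lookback $W\ge1$, with $T>W$. The *window* at time $k$ is $Z_k=(A_k,A_{k-1},\dots,A_{k-W})$, with values $z=(z_0,\dots,z_W)$. Cases are subjects with $W<K\le T$. Define the *case measure* and the *case law* by

$$
\nu(z)=P(W<K\le T,\ Z_K=z),\qquad Q=\nu/|\nu|,
$$

where $|\cdot|$ denotes total mass and $|\nu|>0$. The analyst observes independent draws from $Q$, or some of their coordinates. With distinct control lags $c_1,\dots,c_m\in\{1,\dots,W\}$, the Mantel–Haenszel estimator converges to

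$$
R=\frac{\sum_l Q(z_0=1,z_{c_l}=0)}{\sum_l Q(z_0=0,z_{c_l}=1)}.\tag{2}
$$

Whenever we refer to $R$, we assume that discordant pairs have positive probability. SHR's bias factor is $\tau=R/\beta$.

## 3 A Sustained-Treatment Estimand

The hazard ratio $\beta$ is the target of a trial that randomizes treatment at a single time. Consider instead a trial of always treating against never treating. Given $(V,\bar U_T)$, the probability of a first event at $k$ in arm $a$ is

$$
f_k^a=\lambda_k^a\prod_{j<k}(1-\lambda_j^a).
$$

Put $q_k=\sum_lP(A_k=1,A_{k-c_l}=0\mid V)$ and

$$
F^a=E\sum_{k>W}q_kf_k^a,\qquad \theta=F^1/F^0.\tag{3}
$$

If $q_k$ depends on neither $V$ nor $k$, then $\theta$ is this trial's risk ratio for events after time $W$. In general, it weights events by the chance of supplying a discordant pair.

## 4 Derivation of Sharp Bounds

### 4.1 Assumptions

The first assumption is SHR's:

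$$
\textbf{Constant Causal Hazard Ratio: }\ \lambda_k^1=\beta\lambda_k^0\ \text{ for all }k.\tag{4}
$$

Exchanging the treatment labels replaces $(\beta,R)$ by $(1/\beta,1/R)$, so we state results for harmful treatments.

The next assumption applies the condition of Vines and Farrington (2001) within levels of $V$. It excludes time trends in treatment and time-modified confounding.

$$
\begin{gathered}
\textbf{Pairwise Exchangeability: }\text{for all }k>W\text{ and all }l,\\
P(A_k=1,A_{k-c_l}=0\mid V)=P(A_k=0,A_{k-c_l}=1\mid V).
\end{gathered}\tag{5}
$$

Most of our results use two conditions that SHR do not impose:

$$
\textbf{Stable Windows: }\text{given }V,\ Z_W,\dots,Z_T\text{ have a common law }\pi_V.\tag{6}
$$

$$
\textbf{No Prior Depletion: }\ \lambda_k^0=\lambda_k^1=0\ \text{ for }k\le W.\tag{7}
$$

Condition (6) holds whenever treatment is stationary given $V$, with any serial dependence. It makes $P(A_k=1\mid V)$ constant in $k$, and therefore implies (5). Condition (7) says that times $0,\dots,W$ serve only to record treatment history.

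A population in steady state can stand in for (7). Suppose that treatment is stationary given $V$ and that risk is confined to one episode of bounded length, such as the life of a clot. Suppose also that onset is independent of everything else, and is equally likely at every time from which an episode could reach the sampling time. Summing over the age of the episode shows that cases at that time have the same law $Q$ as if every episode began at $W+1$.

### 4.2 The range of the Mantel–Haenszel limit

All proofs are in the appendices.

**Theorem 1.** *Assume (4) with $\beta>1$.*

*(i) Under (5), if $\theta>0$, then*

$$
\theta\le R\le\beta^2/\theta.
$$

*(ii) Under (6) and (7), $1<\theta\le\beta$, and hence*

$$
1<R<\beta^2.
$$

*If also $1-\prod_k(1-\lambda_k^1)\le\epsilon$ almost surely, where $0<\epsilon<1$, then*

$$
\Gamma^{-1}\le\tau\le\Gamma,\qquad
\Gamma=\frac{\beta\{1-(1-\epsilon)^{1/\beta}\}}{\epsilon}\le\frac{-\log(1-\epsilon)}{\epsilon}.
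$$

*(iii) For any control lags, every pair with $1<\theta\le\beta$ and $\theta\le R\le\beta^2/\theta$ occurs under (6) and (7). It occurs with constant $V$, stationary treatment and arbitrarily small marginal risk. Neither $\Gamma^{-1}$ nor $\Gamma$ can be improved in (ii).*

Part (ii) gives a sharp form of the approximation $\tau\approx1$. If the conditional risk under sustained treatment never exceeds 10%, the bias is at most a factor of 1.06, whatever $\beta$ is. If it never exceeds 50%, the factor is at most 1.39. With no restriction on risk, the bias can nearly erase or nearly double the log hazard ratio, but it cannot change its sign.

### 4.3 The possible laws of the case data

Theorem 1 concerns one estimator. To cover every analysis of the windows, let $\mathcal Q_\beta$ be the set of case laws generated under (4), (6) and (7). Write

$$
r=1-1/\beta.
$$

Call a measure on windows *balanced* if its marginals on $(z_0,\dots,z_{W-1})$ and $(z_1,\dots,z_W)$ agree. A *schedule* of length $n$ is a sequence of measures on windows such that

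$$
\mu_1\text{ is balanced},\qquad 0\le\mu_j\le\mu_1\ \ (j\le n),\qquad |\mu_{j+1}|=\mu_j(z_0=0)\ \ (j<n).\tag{8}
$$

Its *yield* is the measure

$$
z\longmapsto\beta^{z_0-1}\sum_{j=1}^n r^{j-1}\mu_j(z).\tag{9}
$$

Let $\mathcal L_{\beta,n}$ be the set of probability laws that are sums of yields of schedules of lengths $1,\dots,n$, with zero schedules allowed. This set is a polytope, so membership in it is a linear feasibility problem.

**Theorem 2.** *Fix $W\ge1$ and $\beta>1$.*

*(i) Suppose a process satisfies (6), (7) and $b\lambda_k^0\le\lambda_k^1\le\beta\lambda_k^0$ for all $k$, where $1\le b\le\beta$. If $b>1$, its case law belongs to $\mathcal Q_\beta$. If $b=1$, its case law is a limit of laws in $\mathcal Q_\beta$ with the same support. In particular,*

$$
\mathcal Q_b\subseteq\mathcal Q_\beta\qquad\text{whenever }1<b\le\beta.
$$

*(ii) For every $n\ge1$, each law in $\mathcal L_{\beta,n}$ is a limit of laws in $\mathcal Q_\beta$, and each law in $\mathcal Q_\beta$ is within total variation distance $r^n$ of $\mathcal L_{\beta,n}$.*

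Up to closure, part (ii) describes every restriction that the model places on $Q$.

Part (i) says that any larger hazard ratio can reproduce the case law of a harmful treatment exactly. No estimator based on the windows is therefore consistent throughout the model. Moreover, an upper confidence limit with coverage $1-\alpha$ throughout the model must reach each larger hazard ratio with probability at least $1-\alpha$. When treatment is harmful, that limit is thus infinite with probability at least $1-\alpha$, at every sample size.

### 4.4 The identified set with one control time

Let $m=1$, $c=c_1$ and $Q_{aa'}=Q(z_0=a,z_c=a')$. Define

$$
G_\beta(x)=\int_0^x r^{\lfloor t\rfloor}\,dt.
$$

This is the linear interpolation of the values $G_\beta(n)=\beta(1-r^n)$.

**Theorem 3.** *Let $(Q_{aa'})$ be any probability table with $Q_{10}>Q_{01}>0$, and let $R=Q_{10}/Q_{01}$. The equation*

$$
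R=\beta\,G_\beta\!\left(\frac{1-Q_{11}}{\beta Q_{01}}\right)\tag{10}
$$

*has a unique solution $\beta_*>1$. The table arises from a process satisfying (4), (6) and (7) if and only if $\beta\ge\beta_*$. The process can be chosen with treatment stationary given $V$. Finally,*

$$
\sqrt R<\beta_*\le\frac{R+1}{2},
$$

*with equality on the right exactly when $Q_{00}=0$.*

The lower endpoint lies between the geometric and arithmetic means of $1$ and $R$. Its position depends on the cases untreated at both times, which the Mantel–Haenszel estimator discards.

For a numerical illustration, take the "previous driving day" table on cellphone use and collisions in Hasegawa and Small (2017, Table 1). The counts in cells $11,10,01,00$ are $18,119,20,171$, so $R=5.95$. If we treat these proportions as exact and grant the assumptions, the identified set is approximately $[2.49,\infty)$.

### 4.5 Several control times

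More control times cannot supply an upper bound, but they can raise the lower bound.

**Theorem 4.** *Assume (4), (6) and (7) with $\beta>1$. Suppose that, under $Q$, at most $d$ of the $m+1$ sampled times are treated, where $1\le d\le m$. Put $\delta=d/(m+1)$ and $w=(1-\delta)/\delta$. Then*

$$
R\le\frac{\beta w}{w-rG_\beta(w)},\qquad\text{and consequently}\qquad
\beta\ge\frac{R}{1+\delta(R-1)}.\tag{11}
$$

*When $W=m$ and the lags are $1,\dots,m$, the first bound is the supremum of $R$ under these conditions.*

The sparsity condition concerns only the observable law. For example, if $R=5.9$ and no case is treated at more than 3 of 30 sampled times, then $\beta>3.95$, whereas $\sqrt R\approx2.43$. As $\delta\to0$, the lower bound tends to $R$.

## 5 Analysis of Selected Sources of Bias

### 5.1 Strong common causes of the outcome

In SHR's first simulation, $\beta=2$ and an episode carries an untreated hazard of $0.45$ for two steps. Ignore overlapping episodes and the ends of follow-up, as their analytic check does. Then

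$$
\theta=\frac{1-0.1^2}{1-0.55^2}\approx1.42,\qquad \frac{\beta^2}{\theta}=2\times\frac{1.55}{1.1}\approx2.82.
$$

The last quantity is exactly the limit they calculate. Their example therefore has the largest upward bias that any stationary treatment process could produce with those hazards. In their second simulation $\theta\approx1.30$. The corresponding interval is approximately $[1.30,3.07]$, and they report $1.84$.

### 5.2 Treatment effect heterogeneity

Keep (6) and (7), but let the hazard ratio vary with $k$, $V$ and $\bar U_k$ between $1$ and some $\beta>1$. By Theorem 2(i) and passage to the limit, $1\le R\le\beta^2$. The bounds $\beta\ge\beta_*$ and (11) also persist, under the conditions on $Q$ in Theorems 3 and 4. For a treatment that is never protective, our lower bounds thus apply to the largest conditional hazard ratio.

### 5.3 Reversal of the direction of effect

Neither (6) nor (7) can be omitted from Theorem 1(ii), even if (5) is kept. In both examples below, $V$ is constant, $W=c=1$, and $\beta>1$ is arbitrary. Treatment has probability $1/2$ at every time, so (5) holds. Hazards are $(\lambda^0_k,\lambda^1_k)=(1/\beta,1)$ at the stated risk times and zero otherwise.

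*Prior depletion.* Let $\bar A_2$ be $(1,0,1)$ or $(0,1,0)$ with equal probability, and place risk at times 0 and 2. Condition (6) holds. Subjects on the first path all fail at time 0 and are not counted as cases. Every case has pattern $01$, so $R=0$.

*A changing rate of switching.* Let $\bar A_4$ be $(1,1,1,0,1)$ or $(0,0,0,1,0)$ with equal probability, and place risk at times 2 and 4. Condition (7) holds. Cases at time 2 are concordant. Only subjects on the second path reach time 4, where they have pattern $01$. Again $R=0$.

## 6 Discussion

SHR recommended the design for testing the causal null and urged caution about its point estimates. Under (6) and (7), it also determines the direction of a constant effect and gives a lower bound on its size. If a lower confidence limit for $R$ exceeds 1, its square root can be reported as a lower limit for $\beta$. Granting our assumptions, the MI estimate of 5.9, with lower limit 4.6, gives an estimated bound of 2.43, with lower limit 2.14.

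At the same time, no choice of estimator removes the rare outcome assumption from SHR's consistency result. This remains so even for stationary treatment in the pair-matched design.

Our identified sets concern the law of the case windows when the length of follow-up is unrestricted. A short known follow-up, event times, cohort data or a model for treatment may narrow them. The constructions for Theorems 1 and 3 use stationary treatment. Those for Theorems 2 and 4 guarantee only (6), and we leave their counterparts under full stationarity open.

The constructions use deterministic cycles and hazards equal to one for convenience. Flipping each treatment independently with a small probability, and multiplying all hazards by a factor just below one, preserves the assumptions (4), (6) and (7) and changes $Q$ arbitrarily little.

## Appendix 1: Proof of Theorem 1

Let $N$ and $D$ be the numerator and denominator of (2), with $\nu$ in place of $Q$.

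**(i)** Put $S_k=\prod_{j<k}(1-\lambda_j^{A_j})$. By (1) and (4),

$$
\begin{aligned}
N&=E\sum_{k>W}\sum_l1\{A_k=1,A_{k-c_l}=0\}\,\beta\lambda_k^0S_k,\\
D&=E\sum_{k>W}\sum_l1\{A_k=0,A_{k-c_l}=1\}\,\lambda_k^0S_k.
\end{aligned}
$$

On every treatment path, $f_k^1/\beta\le\lambda_k^0S_k\le f_k^0$. The outer terms are functions of $(V,\bar U_T)$, so they are independent of treatment given $V$. Taking expectations and using (5) gives

$$
F^1\le N\le\beta F^0,\qquad F^1/\beta\le D\le F^0.
$$

Division proves (i). The same argument gives $R=1$ when $\beta=1$.

**(ii)** By (6), $q_k=q(V)$ does not depend on $k$. By (7), $F^a=E\{q(V)P^a\}$, where $P^a=1-\prod_k(1-\lambda_k^a)$. Since $\lambda_k^0\le1/\beta<1$, we have $P^1>P^0$ whenever $P^0>0$. Hence $\theta>1$. The inequality $f_k^1\le\beta f_k^0$ gives $\theta\le\beta$.

Bernoulli's inequality $1-\beta\lambda\le(1-\lambda)^\beta$ gives $P^0\le1-(1-P^1)^{1/\beta}$. The right side is convex in $P^1$ and vanishes at zero. Thus $P^1\le\epsilon$ implies $P^0\le\Gamma P^1/\beta$. It follows that $\theta\ge\beta/\Gamma$, and (i) gives the bounds on $\tau$. The bound on $\Gamma$ follows from $1-e^{-x}\le x$.

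**(iii)** Give each subject $n$ risk times with untreated hazard $\lambda\in(0,1/\beta]$, and zero hazard elsewhere. Then

$$
\theta=\frac{1-(1-\beta\lambda)^n}{1-(1-\lambda)^n}.
$$

This equals $\beta$ for $n=1$. For general $n$, it tends to $\beta$ as $\lambda\to0$ and equals $1/(1-r^n)$ at $\lambda=1/\beta$. Hence it takes every value in $(1,\beta]$.

Let treatment alternate between $nW$ treated times and $nW$ untreated times, with a uniformly random phase. Start the risk times at $W+1$ and consider two spacings.

- *Spacing $2nW$.* Treatment is the same at all risk times. Hence $N=F^1$, $D=F^0$ and $R=\theta$.
- *Spacing $W$.* Suppose $A_k\ne A_{k-c_l}$ at a risk time $k$. A new run then began at some $t$ with $k-W<t\le k$. All earlier risk times lie in $[k-(n-1)W,k-W]$, which is inside the preceding run $[t-nW,t-1]$. Treatment at each of them was therefore $1-A_k$. Hence $N=\beta F^0$, $D=F^1/\beta$ and $R=\beta^2/\theta$.

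Let $U_0$ select the spacing. Varying its probabilities leaves $\theta$ fixed and moves $R$ continuously through the whole interval. Adding a value of $U_0$ with zero hazards makes the marginal risk as small as desired without changing $\theta$ or $R$.

Finally, choose $\beta\lambda=1-(1-\epsilon)^{1/n}$. Then $P^1=\epsilon$, and $\theta\to\beta/\Gamma$ as $n\to\infty$. The two spacings give $\tau\to\Gamma^{-1}$ and $\tau\to\Gamma$. ∎

## Appendix 2: Proof of Theorem 2

We use three devices. The first is a discrete form of thinning (Lewis and Shedler, 1979). The second uses the classical representation of overlapping words as walks in a de Bruijn graph (see Good, 1946).

*Opportunities.* Suppose $\lambda_k^0\le\lambda_k^1$. Given $(V,\bar U_T)$, mark each time $k$ as an *opportunity* with probability $\lambda_k^1$, independently across times and of treatment. At an opportunity, a surviving subject fails with probability 1 if treated and $\lambda_k^0/\lambda_k^1$ if untreated. This reproduces (1). Conversely, any fixed set of opportunities defines a process satisfying (4), with hazards $(1/\beta,1)$ at those times and zero elsewhere.

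Assume (4), (6) and (7), and condition on $V$ and on the opportunities $t_1<\dots<t_n$. Each $Z_{t_j}$ still has law $\pi_V$, which is balanced because $Z_W$ and $Z_{W+1}$ overlap and have the same law. The conditional probabilities

$$
\mu_j(z)=P(A_{t_1}=\dots=A_{t_{j-1}}=0,\ Z_{t_j}=z)\tag{12}
$$

therefore form a schedule with $\mu_1=\pi_V$. The conditional case measure is its yield (9).

*Periodic continuation.* View $z$ as a directed edge from $(z_1,\dots,z_W)$ to $(z_0,\dots,z_{W-1})$. Treatment paths correspond to walks. A balanced law $\pi$ is a circulation, and so is a mixture of uniform laws on simple cycles. Following a random cycle from a uniform starting edge gives a stationary treatment process with window law $\pi$ and period dividing $J=(2^W)!$.

A path whose last window has law $\pi$ can be continued by drawing from this process conditional on that window. Each new window has law $\pi$, and the starting window recurs every $J$ steps.

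*Mixtures.* Periodic continuation with zero hazards extends finitely many processes to a common $T$. We may then mix them by including the component label in $V$. Any nonzero nonnegative combination of their case measures is therefore proportional to a case measure. This preserves (4), (6) and (7).

**Proof of (i).** Suppose $b>1$, and choose an integer $M\ge1$ with $1-r^M\ge1/b$. After every original time $k>W$, insert $MJ$ steps of periodic continuation with law $\pi_V$. The inserted stretch returns to $Z_k$ at $M$ designated times, the last of which is its end. The original window $Z_{k+1}$ can therefore follow it. The new path satisfies (6).

Enlarge $U_k$ by a count $B_k\in\{0,\dots,M\}$. Given $V$ and the original $\bar U_T$, take these counts independent of each other and of treatment, with

$$
P(B_k\ge1)=\lambda_k^1,\qquad E(1-r^{B_k})=\lambda_k^0.
$$

Such a law exists on $\{0,1,M\}$, because $\lambda_k^0/\lambda_k^1\in[1-r,1-r^M]$ whenever $\lambda_k^1>0$.

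Make the first $B_k$ designated times opportunities, with hazards $(1/\beta,1)$, and set all other hazards to zero. The new process satisfies (4) and (7). After averaging over the counts, a subject who reaches the $k$th stretch fails in it with probability $\lambda_k^{A_k}$, and does so with window $Z_k$. The case measure is unchanged.

If $b=1$, replace $\lambda_k^0$ by $\min(\lambda_k^0,\lambda_k^1/b')$, apply the result for $b'\in(1,\beta]$, and let $b'\downarrow1$. The case laws converge by (1). For the original process and each approximation, $\nu(z)$ lies between $\beta^{-1}$ and $T$ times

$$
E\big[\pi_V(z)\,1\{\text{there is an opportunity}\}\big].
$$

This expectation does not involve $\lambda^0$, so the supports agree. ∎

For (ii), we must realize a schedule while keeping the window law fixed at every intermediate time.

**Lemma 1.** *Let $(\mu_j)$ be a nonzero schedule with rational entries. Let $\gamma$ be an integer-valued balanced measure such that the support of $\mu_1+\gamma$ is a connected set of edges containing the zero window. Then the normalized yield of $(\mu_j)$ is a limit of laws in $\mathcal Q_\beta$ supported on that set.*

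*Proof.* The sequence with $\gamma_1=\gamma$ and $\gamma_j=\gamma\,1\{z_0=0\}$ for $j\ge2$ is a schedule. So is $(\kappa\mu_j+\gamma_j)$, which is integer-valued when $\kappa$ clears all denominators. As $\kappa\to\infty$, its normalized yield tends to that of $(\mu_j)$. It suffices to realize each of these integer schedules exactly. Rename one of them $(\mu_j)$.

Form a multigraph with $\mu_1(z)$ copies of edge $z$, and let $L=|\mu_1|$. It is balanced and connected, so it has an Euler circuit $e_0,\dots,e_{L-1}$. Start the circuit at a copy of the zero window, which is a loop. The case $L=1$ is immediate, so suppose $L\ge2$.

Consider two permutations of the positions modulo $L$:

$$
\sigma(i)=i+1,\qquad \sigma'=(0\ 1)\circ\sigma.
$$

The second differs from the first only in sending $-1$ to $1$ and $0$ to $0$. Because $e_0$ is a loop, both $e_{\sigma(i)}$ and $e_{\sigma'(i)}$ can follow $e_i$ in a walk. A full cycle and an adjacent transposition generate the symmetric group. As that group is finite, every permutation is a nonempty product of copies of $\sigma$ and $\sigma'$.

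Take $L$ equally likely treatment paths, one at each position at time $W$, and let $V$ be constant. At each step, move all paths by $\sigma$ or all by $\sigma'$. The window law is always $\mu_1/L$, so (6) holds. In finitely many steps we can reach any assignment of paths to positions.

We now choose the opportunities successively. Suppose that exactly $|\mu_j|$ paths were untreated at the first $j-1$ opportunities, as is trivially true for $j=1$. Move $\mu_j(z)$ of these paths to copies of $z$, for each $z$. This is possible because $\mu_j\le\mu_1$. Declare that time the $j$th opportunity. Exactly $\mu_j(z_0=0)$ of these paths are again untreated, and for $j<n$ this number is $|\mu_{j+1}|$. The induction continues, and the resulting case measure is (9) divided by $L$. ∎

**Proof of (ii).** Conditions (8) define a rational polyhedral cone, so rational schedules are dense in it. Apply Lemma 1 with $\gamma\equiv1$ and take mixtures. This proves the first claim.

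Conversely, take a process satisfying (4), (6) and (7), and delete all opportunities after the $n$th. Average (12) over subjects with each given number of remaining opportunities. Averaging preserves (8), so the new case law belongs to $\mathcal L_{\beta,n}$.

Given $V$ and a set of more than $n$ opportunities, let $a\le r^n$ be the probability of surviving the first $n$. The retained case probability is $1-a$, and the deleted case probability is at most $a$. At most a fraction $r^n$ of the cases is therefore deleted in each stratum, and hence overall. This bounds the total variation distance. ∎

## Appendix 3: Proof of Theorem 3

*The root.* Put $s=1-Q_{11}$ and

$$
\Phi(\beta)=\beta Q_{01}G_\beta\!\left(\frac{s}{\beta Q_{01}}\right)=\int_0^s r^{\lfloor t/(\beta Q_{01})\rfloor}\,dt.
$$

The function $\Phi$ is continuous. It increases strictly from the limit $Q_{01}$ at $\beta=1$ until it reaches $s$ at $\beta=s/Q_{01}$, and then stays constant. Since $Q_{01}<Q_{10}<s$, equation (10) has a unique root. Also, $Q_{10}\le\Phi(\beta)$ exactly when $\beta\ge\beta_*$.

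The inequality $G_\beta<\beta$ gives $\beta_*>\sqrt R$. At $\beta=(R+1)/2$, we have $s/(\beta Q_{01})\ge2$, with equality exactly when $Q_{00}=0$. Since $\beta G_\beta(2)=2\beta-1=R$, the upper bound on $\beta_*$ and its equality case follow.

*Necessity.* By Appendix 1 and exchange of labels, $\beta\le1$ would give $R\le1$. So assume $\beta>1$.

Let $E_j$ be the event that a subject has a $j$th opportunity, has pattern $10$ there, and is untreated at all earlier opportunities. This event refers to the event-free treatment path. Put $x_j=P(E_j)/|\nu|$. Then

$$
Q_{10}=\sum_jr^{j-1}x_j.
$$

The $E_j$ are disjoint. A subject in $E_j$ is certain to become a case, either at opportunity $j$ with pattern $10$ or earlier while untreated. Hence $\sum_jx_j\le s$.

Next, (6) gives $\pi_V(10)=\pi_V(01)$. Counting only failures at the first opportunity yields

$$
P(E_j)\le E\big[\pi_V(01)\,1\{\text{there is an opportunity}\}\big]\le\beta|\nu|Q_{01}.
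$$

Thus $x_j\le\beta Q_{01}$. The weights $r^{j-1}$ decrease, so $\sum_jr^{j-1}x_j$ is largest when the $x_j$ are filled to this cap in order until their sum is $s$. That maximum is $\Phi(\beta)$. Hence $\beta\ge\beta_*$.

*Sufficiency.* Fix $\beta\ge\beta_*$, and write unnormalized tables in the order $(11,10,01,00)$. Always-treated and never-treated subjects give $(1,0,0,0)$ and $(0,0,0,1)$, up to scale.

For an integer $L\ge2$, let treatment repeat $c$ treated times followed by $(L-1)c$ untreated times, with a uniform phase. Place $L$ opportunities $c$ steps apart, starting at $W+1$. Each path is treated at exactly one opportunity, and its index is uniform, so everyone becomes a case. Pattern $11$ is impossible. A case can have pattern $01$ only at the first opportunity, because each later control time is the preceding opportunity. After multiplication by $L$, the table is

$$
\big(0,\ G_\beta(L),\ \beta^{-1},\ L-G_\beta(L)-\beta^{-1}\big).\tag{13}
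$$

Mixing consecutive integers gives (13) for every real $L\ge2$.

With the treatment process for $L=2$ and $n$ opportunities spaced $2c$ apart, the table is instead proportional to

$$
(0,\ 1,\ 1-r^n,\ 0).\tag{14}
$$

If $R\le2\beta-1$, choose $n$ with $1/(1-r^n)<R$. Table (13) with $L=2$ has ratio $2\beta-1$ and no concordant mass. A nonnegative combination of it and (14) matches $Q_{10}$ and $Q_{01}$.

If $R>2\beta-1$, then $G_\beta(2)<R/\beta\le G_\beta(s/(\beta Q_{01}))$. Choose $L\in(2,s/(\beta Q_{01})]$ with $G_\beta(L)=R/\beta$. Multiplying (13) by $\beta Q_{01}$ matches $Q_{10}$ and $Q_{01}$. The total mass is at most $s$, so the $00$ entry is at most $Q_{00}$.

In both cases, always-treated and never-treated subjects supply the remaining concordant mass. Treatment is stationary in every component. ∎

## Appendix 4: Proof of Theorem 4

*The bound.* Condition on $V$ and on a set of $n\ge1$ opportunities, and use the schedule (12). The conditional case measure is at least $\pi_V/\beta$. Thus, almost surely, $\pi_V$ also allows at most $d$ treated sampled times.

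Let $y(z)=\sum_lz_{c_l}$ and $p=\pi_V(z_0=1)$. Writing $\mu[g]$ for the integral of $g$, balance gives

$$
u:=\pi_V[z_0(m-y)]=\pi_V[(1-z_0)y].
$$

When $z_0=1$ we have $y\le d-1$, so $u\ge p(m+1-d)=pdw$. By the union bound, $\pi_V-\mu_j$ has mass at most $(j-1)p$. Since $y\le d$,

$$
\mu_j[z_0(m-y)]\le u,\qquad
\mu_j[(1-z_0)y]\ge u\left(1-\frac{j-1}{w}\right)_+.\tag{15}
$$

The factor $(1-(j-1)/w)_+$ is nonincreasing in $j$. Its average over $j\le n$ with weights $r^{j-1}$ is therefore at least its average over all $j\ge1$. If $X$ has the geometric law $P(X=i)=(1-r)r^i$ for $i\ge0$, the latter average is

$$
1-\frac{E\min(X,w)}{w}=1-\frac1w\int_0^wr^{\lfloor t\rfloor+1}\,dt=1-\frac{rG_\beta(w)}{w}.
$$

By (9) and (15), the conditional numerator and denominator satisfy

$$
\beta D\ge N\{1-rG_\beta(w)/w\}.
$$

Taking expectations proves the first inequality in (11). Since $rG_\beta(w)\le\beta-1$, it implies $R(w+1)\le\beta(w+R)$, which is the second.

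*Sharpness.* Let $W=m$, with lags $1,\dots,m$. Let $\omega$ count the $m+1$ windows in one period of the sequence that repeats $1^d0^{m+1-d}$. Each window has exactly $d$ ones. Of these windows, $d$ have $z_0=1$ and $wd$ have $z_0=0$. For $j\le n$, define

$$
\mu_j(z)=
\begin{cases}
\omega(z),&z_0=1,\\
\{1-(j-1)/w\}_+\,\omega(z),&z_0=0,\ z\ne0,\\
d\{n-(j-1-w)_+\},&z=0.
\end{cases}
$$

The measure $\mu_1$ is balanced and dominates every $\mu_j$. The total mass falls by $d=\mu_j(z_0=1)$ at each step. Hence this is a rational schedule. It attains equality in both parts of (15), with $u=d^2w$. The ratio (2) for its yield therefore tends to the first bound in (11) as $n\to\infty$.

Apply Lemma 1 with $\gamma$ counting the windows in one period of $1^d0^{m+1}$. This cycle contains the zero window and shares a window with $\omega$. All its windows have at most $d$ ones. The approximating case laws thus satisfy the sparsity condition, and their ratios approach the bound. ∎
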